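\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RAW}{\textsf{RAW}\xspace}
\newcommand{\RW}{\textsf{Read}/\textsf{Write}\xspace}
\newcommand{\Append}{\textsf{Append}\xspace}
\newcommand{\Scan}{\textsf{Scan}\xspace}
\newcommand{\Survey}{\textsf{Survey}\xspace}
\newcommand{\Put}{\textsf{Put}\xspace}
\newcommand{\Take}{\textsf{Take}\xspace}
\newcommand{\Steal}{\textsf{Steal}\xspace}
\newcommand{\ep}{\mathit{epoch}}

\title{A Randomized Converse to the Laws of Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Laws of Order} state that many concurrent objects cannot be implemented without \textsf{Read-After-Write} (\RAW) patterns or \textsf{Read-Modify-Write} instructions. A few relaxed objects, such as work-stealing with multiplicity, are known to avoid both. This paper determines which objects can do so when an arbitrarily small probability of failure is allowed. We work in the standard asynchronous model, with atomic registers of unbounded size and a strong adversary, and count \RAW patterns within each operation.

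We first implement an append-only log, an object with infinite consensus number, so that no operation reads after it writes. For $n$ processes and any $\delta>0$, every operation takes $\mathrm{poly}(n,1/\delta)$ steps and no response is ever wrong. An execution with $m$ operations contains an aborted one with probability at most $m\delta$. For such a log, $\Omega(1/\delta)$ writes per append are necessary.

The log yields a converse to the Laws of Order. An object with finitely many invocations and responses has \RAW-free \RW implementations with vanishing error if and only if it withstands one simple adversary, which delays all the writes of an operation as a block. For deterministic types whose states can be told apart by read-only operations, the condition is local: \emph{whenever one operation changes the response of another, it also overwrites it}. With the same failure probability, one \RAW pattern per operation suffices for every deterministic type.

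This power comes from the order among writes. If the writes of an operation can be reordered, we show that randomization does not help, and we characterize that case too.
\end{abstract}

\section{Introduction}

\subsubsection*{Context}

A process that wants to detect a competitor usually writes a flag and then reads the flag of the competitor. This is the \textsf{Read-After-Write} (\RAW) pattern, and multiprocessors need a costly fence to enforce it. The Laws of Order of Attiya, Guerraoui, Hendler, Kuznetsov, Michael and Vechev~\cite{LOO} show that the cost is often unavoidable. If two operations of a deterministic type each change the response of the other, then a linearizable implementation must use \RAW patterns or \textsf{Read-Modify-Write} instructions. The adversary in the proof is simple. It stops one operation just before its first write, runs the other one, and then lets the first one finish.

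This result has prompted a search for useful objects to which it does not apply. Idempotent work-stealing~\cite{MVS} avoids expensive synchronization in the operations of the owner. Casta\~neda and Pi\~na~\cite{CP} avoid it in all operations, by considering work-stealing with \emph{multiplicity}. Their motivating question is whether the simplest synchronization mechanisms suffice for non-trivial relaxations of work-stealing.

We ask that question for objects in general: \emph{what can be implemented by operations that first read and then write?} The adversary of the Laws of Order is one obstacle. Agreement appears to be a second one. Consider two concurrent updates that return nothing and do not commute. The Laws of Order say nothing about them, but all later readers must agree on their order. Randomized consensus algorithms provide such agreement by alternating writes and reads many times. We show that the alternation is unnecessary if a small probability of failure is allowed. The first obstacle is then the only one.

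\subsubsection*{Contributions}

Our algorithms run in the standard asynchronous model with atomic multi-writer registers of unbounded size. An operation is \emph{\RAW-free} if all its reads precede all its writes. An algorithm is \emph{$\delta$-reliable} if its operations take a bounded number of steps, it never gives a wrong response, and a strong adversary that invokes $m$ operations makes one of them abort with probability at most $m\delta$. Our impossibility results apply to a weaker notion, \emph{vanishing error}, which also tolerates undetected errors.

\begin{enumerate}
\item \emph{A \RAW-free log} (Theorem~\ref{thm-log}). For every $\delta\in(0,1)$, an append-only log has a $\delta$-reliable \RAW-free implementation with $O(n^{10}/\delta^4)$ steps per operation. Consequently, every deterministic type has a $\delta$-reliable implementation with a single \RAW pattern per operation.

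\item \emph{A converse to the Laws of Order} (Theorem~\ref{thm-general}). An object with finitely many invocations and responses has \RAW-free implementations with vanishing error if and only if it is \emph{predictable}. This is a property of the specification, which mentions neither registers nor coins. It says that responses can be chosen correctly against the adversary of the Laws of Order.

\item \emph{A local criterion} (Theorem~\ref{thm-local}). A deterministic type is predictable if, in every reachable state, an operation that changes the response of another one also overwrites it. If read-only operations can tell the states apart, this is also necessary for \RAW-free implementations with vanishing error. In particular, a type whose operations either return nothing or change nothing has $\delta$-reliable \RAW-free implementations, whatever its consensus number.

\item \emph{The role of the error} (Theorems~\ref{thm-lower} and~\ref{thm-colorless}). A \RAW-free log with at most $k$ writes per append fails with probability at least $1/(k+4)$. On the other hand, every finite wait-free solvable colorless task can be solved deterministically by a sequence of writes followed by a sequence of reads.

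\item \emph{The role of the order among writes} (Theorem~\ref{thm-batched}). Suppose that the writes of a \RAW-free operation can be reordered. Then an object with finitely many invocations and responses that is implementable with vanishing error is also implementable deterministically and wait-free, with one write per operation. We characterize these objects as well.
\end{enumerate}

These are computability results. The step complexity of the log is polynomial, but far from practical.

\subsubsection*{Related Work}

The closest work is that of Casta\~neda, Chockler, Dongol and Lahav~\cite{CCDL}. They extend~\cite{LOO} to a general method, based on \emph{mergeability} of histories, for proving that \RAW patterns or fences are necessary. Lemma~\ref{lem-necessary} applies the argument of~\cite{LOO,CCDL} to many operations at once. What is new here is that the resulting condition is sufficient.

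\RAW-free \RW algorithms are known for particular objects, including snapshots~\cite{AADGMS}, queues and stacks with multiplicity~\cite{CRR}, and work-stealing with multiplicity~\cite{CP}. To our knowledge, none was known for an object that solves consensus. Aspnes and Herlihy~\cite{AHb} implement deterministically the types whose operations pairwise commute or overwrite each other. Our criterion borrows the notion of overwriting, but needs no commutativity. Attiya, Hendler and Woelfel~\cite{AHW} separate memory models with and without write reordering in terms of complexity. Our separation concerns computability.

The log combines several known ideas. Learning the order of two writes from the value that survives goes back to Peterson~\cite{P}. Herlihy~\cite{H} uses one such register per pair of processes to solve consensus with \emph{atomic} multi-register assignment, which we do not have. Drowning a few hidden votes in many random ones is the principle of shared coins~\cite{AHa,BR}. A random threshold, and a chain argument showing that the error is at least inversely proportional to the length of the protocol, appear in the work of Varghese and Lynch on coordinated attack~\cite{VL}.

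\subsubsection*{Organization}

Section~\ref{sec-prelim} presents the model. Section~\ref{sec-log} implements the log, and Section~\ref{sec-converse} derives the two characterizations. Section~\ref{sec-error} examines when the error can be removed. Section~\ref{sec-batched} treats unordered writes, and Section~\ref{sec-mult} returns to multiplicity. Section~\ref{sec-final} closes with limitations and open questions.

\section{Preliminaries}
\label{sec-prelim}

\subsubsection*{Model of Computation}

There are $n\ge2$ asynchronous processes, any of which may crash. They communicate only through atomic multi-writer \RW registers of unbounded size. A \emph{step} is a read, a write, or a flip of finitely many local fair coins. A \emph{strong adversary} chooses the invocations and the order of the steps. It knows the whole past, including the coins already flipped. We only consider algorithms in which an operation that runs alone terminates with probability~1.

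An operation is \emph{\RAW-free} if none of its reads follows one of its writes, and an algorithm is \RAW-free if all its operations are. As in~\cite{LOO,CP}, the condition is imposed on each operation separately. The definition in~\cite{LOO} is slightly more liberal, since it allows certain reads of registers that the operation itself has written. Theorems~\ref{thm-general} and~\ref{thm-local} hold under either definition. An operation has \emph{one \RAW pattern} if it consists of reads, then writes, then reads.

\subsubsection*{Correctness Conditions}

A \emph{history} is the finite sequence of invocations and responses in an execution. It is \emph{complete} if no operation is pending. An operation \emph{precedes} another if it responds before the other is invoked.

An \emph{object} specifies the invocations available to each process and a set of complete histories, called \emph{legal}. We require one closure property. If $H$ is legal, $H'$ has the same operations and responses, and every precedence of $H'$ holds in $H$, then $H'$ is legal. Linearizability~\cite{HW} and set-linearizability~\cite{N} both define objects in this sense. A history is \emph{correct} if it becomes legal after removing some pending operations and appending responses for the others. An object is \emph{finitary} if it has finitely many possible invocations and responses. It may still have infinitely many states.

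An operation may \emph{abort}. It then remains pending and its process stops. An algorithm \emph{fails} in an execution if an operation aborts or the history is not correct.

\begin{definition}[Reliability and vanishing error]
An algorithm is \emph{$\delta$-reliable} if:
\begin{enumerate}
\item all its histories are correct;
\item every operation responds or aborts within a bounded number of its own steps;
\item for every $m$ and every adversary that invokes at most $m$ operations, the probability of an abort is at most $m\delta$.
\end{enumerate}
An object has implementations of a given kind \emph{with vanishing error} if, for all $m$ and $\varepsilon>0$, some algorithm of that kind fails with probability at most $\varepsilon$ under every adversary that invokes at most $m$ operations.
\end{definition}

A \emph{deterministic type} is a sequential specification with an initial state in which any process may apply any operation $a$ in any state $\sigma$. The response is denoted $r(a,\sigma)$ and the next state $\sigma a$. The legal histories of a type are the linearizable ones.

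\section{A Log without Read-After-Write Patterns}
\label{sec-log}

\begin{definition}[Log]
The state of a \emph{log} is a finite sequence, initially empty. $\Append(v)$ adds $v$ at its end and returns nothing. $\Scan()$ returns the sequence.
\end{definition}

Figure~\ref{fig-log} presents the algorithm. It has an integer parameter $M>4n$, and we set $K=4M$.

The writes of an \Append are divided into $K$ \emph{ticks}. The $i$-th tick of the $s$-th \Append of process $p$ is named $(p,s,i)$. A tick \emph{begins} when it flips its coins in Line~3, and \emph{ends} with its write in Line~5. Any two ticks of distinct processes write to a common register, so the memory records something about their order, although the writers never look at it.

From this record, a reader can estimate the set of the first $t$ ticks, with an error that depends on $n$ but not on $t$. The position of an \Append in the log is decided by comparing its progress with a random threshold. The threshold is a sum of many coins that are flipped after that progress is fixed. Hence the adversary is unlikely to make the comparison so close that the estimation error matters.

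\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}\small
\begin{tabbing}
(00)\ \ \=\quad\ \=\quad\ \=\kill
\textbf{Shared Variables:}\\
\> $C[p]$, for each process $p$: a list, initially empty\\
\> $R[\{(p,i),(q,j)\}]$, for $p\ne q$ and $1\le i,j\le K$: initially $\bot$\\[4pt]
\textbf{Persistent Local Variables of $p$:}\\
\> $s\leftarrow0$; \ $\mathit{mine}\leftarrow$ empty list\\[4pt]
\textbf{Operation} $\Append(v)$:\\
(01)\> $U\leftarrow\Survey()$; \ $s\leftarrow s+1$\\
(02)\> \textbf{for} $i\leftarrow1$ \textbf{to} $K$ \textbf{do}\\
(03)\>\> flip a vector $b$ of $n$ fair bits, one for each process\\
(04)\>\> \textbf{for} all $q\ne p$ and $1\le j\le K$: write $\langle(p,s,i),U\rangle$ to $R[\{(p,i),(q,j)\}]$\\
(05)\>\> add $\langle(p,s,i),b,v\rangle$ to $\mathit{mine}$, and write $\mathit{mine}$ to $C[p]$\\[4pt]
\textbf{Procedure} $\Survey()$:\\
(06)\> read every $C[q]$, and let $T$ be the set of ticks found\\
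(07)\> read every register of $R$\\
(08)\> \textbf{return} $T$, with its bits and values, and the relation $\prec$ of Section~\ref{sec-survey}\\[4pt]
\textbf{Operation} $\Scan()$:\\
(09)\> read every $C[q]$, and let $F$ be the set of appends whose $K$ ticks are all found\\
(10)\> $U\leftarrow\Survey()$; \ $L\leftarrow$ empty list; \ $e\leftarrow0$\\
(11)\> \textbf{while} some append of $F$ is not in $L$ \textbf{do}\\
(12)\>\> $e\leftarrow e+1$\\
(13)\>\> \textbf{for} each process $q$, in index order, \textbf{do}\\
(14)\>\>\> compute from $U$ the estimate $\hat y_q(e)$ of Section~\ref{sec-order}\\
(15)\>\>\> \textbf{if} $\hat y_q(e)$ is within $3n$ of a multiple of $K$ \textbf{then abort}\\
(16)\>\>\> add to $L$ each append $(q,s')\notin L$ with $\hat y_q(e)>(s'-1)K$\\
(17)\> \textbf{return} the values of the appends in $L$
\end{tabbing}
\end{minipage}}
\caption{A \RAW-free log. The $s$-th \Append of process $q$ is denoted $(q,s)$, with $s\ge1$.}
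\label{fig-log}
\end{figure}

\subsection{Estimating the Interleaving}
\label{sec-survey}

For every two distinct ticks $\alpha,\beta\in T$, a survey declares exactly one of $\alpha\prec\beta$ and $\beta\prec\alpha$. The relation need not be transitive. Ticks of the same process are put in program order.

Otherwise, let $\langle\gamma,U\rangle$ be the value read from the register common to $\alpha$ and $\beta$. Name the two ticks so that $\gamma$ belongs to the process of $\alpha$. Both ticks ended before the register was read. Thus $\gamma$ is either $\alpha$ or a tick of a later \Append, and in the latter case the survey $U$ contains $\alpha$. There are three cases:
\begin{enumerate}
\item If $\gamma=\alpha$, declare $\beta\prec\alpha$.
\item If $\gamma\ne\alpha$ and $U$ contains $\beta$, copy the declaration of $U$.
\item If $\gamma\ne\alpha$ and $U$ does not contain $\beta$, declare $\alpha\prec\beta$.
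\end{enumerate}

\begin{lemma}
\label{lem-sound}
If one tick of $T$ ends before another tick of $T$ begins, the survey orders them accordingly.
\end{lemma}

\begin{proof}
We use induction on the time at which the survey finishes. The claim is clear for ticks of the same process. In case~1, the write of $\beta$ to the common register came before that of $\alpha$, so $\alpha$ did not end before $\beta$ began. Case~2 follows from the induction hypothesis. In case~3, the survey $U$ started after $\alpha$ ended and before $\beta$ ended, so $\beta$ did not end before $\alpha$ began.
\end{proof}

Number the ticks of an execution $1,2,\ldots$ in the order in which they begin, and let $S(t)$ be the set of the first $t$ ticks. A survey estimates this set by
\[
\hat S(t)=\bigl\{\alpha\in T:\ |\{\beta\in T:\beta\prec\alpha\}|<t\bigr\}.
\]

\begin{lemma}
\label{lem-cut}
If at least $t+n$ ticks begin before a survey starts, then $|S(t)\setminus\hat S(t)|<n$ and $|\hat S(t)\setminus S(t)|<n$.
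\end{lemma}

\begin{proof}
When tick $t+1$ begins, all but at most $n-1$ ticks of $S(t)$ have ended. Let $\alpha$ be one that has ended. Then $\alpha\in T$. By Lemma~\ref{lem-sound}, every $\beta\prec\alpha$ begins before $\alpha$ ends, and hence lies in $S(t)\setminus\{\alpha\}$. Therefore $\alpha\in\hat S(t)$.

When tick $t+n$ begins, at least $t$ ticks have ended, and they all belong to $T$. By Lemma~\ref{lem-sound}, they are declared earlier than every tick of $T$ numbered $t+n$ or more. So $\hat S(t)\subseteq S(t+n-1)$.
\end{proof}

\subsection{Ordering the Appends}
\label{sec-order}

Let $x_p(t)$ be the number of ticks of process $p$ in $S(t)$. Let $c_p(t)$ be the number of ticks in $S(t)$, of any process, whose bit for $p$ is~1. For $e\ge1$, once $(e+1)M$ ticks have begun, define
\[
z_p(e)=c_p((e+1)M)-c_p(eM),\qquad y_p(e)=x_p(eM)-z_p(e).
\]
Note that $0\le z_p(e)\le M$. The estimates $\hat x_p$, $\hat z_p$ and $\hat y_p$ are defined in the same way, with $\hat S$ in place of $S$. The sets $\hat S(t)$ grow with $t$, so $\hat z_p(e)\ge0$.

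The quantity $y_p(e)$ is a signed sum of three counts, and Lemma~\ref{lem-cut} bounds the error in each. Hence
\begin{equation}
\label{eq-error}
|\hat y_p(e)-y_p(e)|<3n\quad\text{if at least $(e+1)M+n$ ticks begin before the survey starts.}
\end{equation}

For the append $A=(p,s)$, let $\ep(A)$ be the least $e\ge1$ such that $y_p(e)>(s-1)K$.

\begin{lemma}
\label{lem-epoch}
Suppose that the last tick of an append $A$ ends when $N$ ticks have begun. Then $\ep(A)$ is defined and $(\ep(A)+1)M+n\le N$. If the first tick of an append $B$ begins afterwards and $\ep(B)$ is defined, then $\ep(A)<\ep(B)$.
\end{lemma}

\begin{proof}
Let $A=(p,s)$, let $u$ be the number of its $(M+1)$-th tick, and let $e=\lceil u/M\rceil$. The append has $3M-1$ later ticks, so
\[
N\ge u+3M-1\ge(e+1)M+n.
\]
Moreover, $x_p(eM)\ge(s-1)K+M+1$ and $z_p(e)\le M$. Thus $\ep(A)\le e$, which gives the first claim.

Let $B=(q,s')$ and $e'=\ep(B)$. Then $x_q(e'M)\ge y_q(e')>(s'-1)K$, so the first tick of $B$ belongs to $S(e'M)$. Therefore $e'M>N>\ep(A)M$.
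\end{proof}

\begin{theorem}
\label{thm-log}
Let $0<\delta<1$ and $M=\lceil(52n^2/\delta)^2\rceil$. The algorithm in Figure~\ref{fig-log} is a $\delta$-reliable \RAW-free implementation of a log. Every operation takes $O(n^{10}/\delta^4)$ steps, and \Scan does not write.
\end{theorem}

\begin{proof}
An \Append reads only in Line~1, and a \Scan only reads. Each takes $O(n^2K^2)=O(n^{10}/\delta^4)$ steps.

\emph{The result of a scan.} Consider a finite execution, and extend it until every operation has responded or aborted. By Lemma~\ref{lem-epoch}, every append then has an epoch, and two appends of the same process have distinct epochs. Let $\Lambda$ list the appends by epoch, breaking ties by process index.

Consider a \Scan. Let $e^*$ be the largest epoch of an append in its set $F$, or $0$ if $F$ is empty. All ticks of the appends in $F$ end before the survey in Line~10 starts. By Lemma~\ref{lem-epoch}, the bound~\eqref{eq-error} therefore holds for every $1\le e\le e^*$. If the test in Line~15 does not abort, then $\hat y_q(e)$ and $y_q(e)$ are on the same side of every multiple of $K$. By induction on $e$, after iteration $e$ the list $L$ is the prefix of $\Lambda$ with epochs at most $e$. So the \Scan either aborts in an iteration $e\le e^*$, or returns the prefix with epochs at most $e^*$.

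The values it has to return are available. If $(q,s')$ is added to $L$, then $\hat x_q(eM)\ge\hat y_q(e)>(s'-1)K$, so the survey contains the first tick of $(q,s')$.

\emph{Linearizability.} Remove the aborted scans. Order the appends as in $\Lambda$, and place each scan right after the prefix it returns. Scans with the same prefix are ordered by invocation. This is a sequential execution of the log, and it respects each of the four kinds of precedence:
\begin{itemize}
\item An append that precedes another has a smaller epoch, by Lemma~\ref{lem-epoch}.
\item An append that precedes a scan belongs to the set $F$ of that scan.
\item If a scan precedes an append $B$, then $e^*<\ep(B)$, by Lemma~\ref{lem-epoch}.
\item If a scan precedes another, the set $F$ of the first is contained in that of the second.
\end{itemize}

\emph{Probability of an abort.} Fix an adversary that invokes at most $m$ operations. We may assume that it is deterministic. At most $4mM$ ticks begin. By~\eqref{eq-error}, an abort implies that $y_p(e)$ is within $6n$ of a multiple of $K$, for some process $p$ and some $e<4m$.

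Draw in advance a sequence of independent uniform $n$-bit vectors, and give the $t$-th vector to the $t$-th tick that begins. This does not change the distribution of the execution. The first $eM$ vectors determine whether $eM$ ticks ever begin and, if so, the value of $x_p(eM)$. Given these vectors, the sum $z_p(e)$ of the bits for $p$ in the next $M$ vectors is binomial with parameters $M$ and $1/2$. It takes each value with probability at most $1/\sqrt M$.

Under this conditioning, $y_p(e)$ ranges over an interval of length $M$. Since $K-M>12n$, at most one multiple of $K$ is within $6n$ of that interval. So at most $12n+1\le13n$ values of $z_p(e)$ can cause an abort. A union bound over $p$ and $e$ gives probability at most
\[
4m\cdot n\cdot\frac{13n}{\sqrt M}\le m\delta. \qedhere
\]
\end{proof}

\begin{corollary}
\label{cor-one}
For every $0<\delta<1$, every deterministic type has a $\delta$-reliable implementation in which each operation takes $O(n^{10}/\delta^4)$ steps and has one \RAW pattern.
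\end{corollary}

\begin{proof}
To apply $a$, process $p$ appends $(p,a)$, scans the log, and computes its response by replaying the log up to its own last entry. The order of the appends is a linearization. An aborted operation is pending, so it can be completed with the response given by the replay.
\end{proof}

\section{The Converse to the Laws of Order}
\label{sec-converse}

One \RAW pattern per operation is thus always enough. We now determine when none is needed.

\subsection{General Objects}

Under the adversary of the Laws of Order, an operation acts at two moments: first it reads, and later it writes. A scenario records these moments.

\begin{definition}[Predictable object]
A \emph{scenario} is a sequence $\lambda=(p_1,a_1,k_1),\ldots,(p_m,a_m,k_m)$, where $a_j$ is an invocation of process $p_j$, $0\le k_j<j$, and $k_j\ge i$ whenever $i<j$ and $p_i=p_j$. Its prefix of length $k$ is denoted $\lambda_k$.

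A \emph{rule} $f$ maps a scenario, a process and an invocation to a response. In the history $H_f(\lambda)$, operations $1,\ldots,m$ respond in this order. Operation $j$ is invoked right after the $k_j$-th response, or at the start if $k_j=0$, and it returns $f(\lambda_{k_j},p_j,a_j)$.

The rule is \emph{right on $\lambda$} if $H_f(\lambda)$ is legal. An object is \emph{predictable} if some rule is right on every scenario.
\end{definition}

Note that operation $i$ precedes operation $j$ in $H_f(\lambda)$ exactly when $i\le k_j$.

\begin{lemma}
\label{lem-necessary}
Suppose that an object has \RAW-free implementations with vanishing error. Then, for every finite set of scenarios, some rule is right on all of them.
\end{lemma}

\begin{proof}
A scenario $\lambda$ of length $m$ defines an adversary with stages $j=0,\ldots,m$. In stage $j\ge1$, it first runs operation $j$ alone to completion. In every stage $j$, it then invokes each operation $i$ with $k_i=j$, and runs it alone until it is about to write or respond.

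Let there be $N$ scenarios. Choose an algorithm that fails with probability less than $1/N$ under each of the corresponding adversaries. Then we can fix a sequence of coins for each process so that all $N$ executions terminate and none fails.

With the coins fixed, the reads that an operation performs before its first write determine its writes, its response and its final local state. This also holds under the definition of~\cite{LOO}, because the rest of the operation runs alone and reads only its own writes. By induction on $j$, the memory after stage $j$ depends only on $\lambda_j$, and the behavior of an operation $i$ with $k_i=j$ depends only on $(\lambda_j,p_i,a_i)$. Here we use that the earlier operations of $p_i$ all belong to $\lambda_j$.

The responses therefore define a rule $f$, which we extend arbitrarily to the arguments that do not occur. Each of the $N$ executions has the history $H_f(\lambda)$ of its scenario, so these histories are legal.
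\end{proof}

\begin{theorem}
\label{thm-general}
For a finitary object, the following are equivalent.
\begin{enumerate}
\item The object is predictable.
\item For every $0<\delta<1$, it has a $\delta$-reliable \RAW-free implementation with $O(n^{10}/\delta^4)$ steps per operation.
\item It has \RAW-free implementations with vanishing error.
\end{enumerate}
The implications $1\Rightarrow2\Rightarrow3$ hold for every object.
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Let $f$ be right on every scenario, and take the log of Theorem~\ref{thm-log}. To perform $a$, process $p$ executes
\[
\mu\leftarrow\Scan();\qquad \Append((p,a,|\mu|));\qquad \textbf{return } f(\mu,p,a).
\]
The operation aborts if the scan does. Since \Scan does not write, the operation is \RAW-free. Each operation performs at most one append, and the bound on aborts in the proof of Theorem~\ref{thm-log} depends only on the number of appends. So the bounds on steps and aborts carry over.

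Extend a finite execution until all operations have responded or aborted, and remove the aborted ones. Let $\lambda$ be the final state of the log in a linearization. The operation that appended entry $j$ scanned $\lambda_{k_j}$, with $k_j<j$. If operation $i$ precedes operation $j$, then the append of $i$ precedes the scan of $j$, so $i\le k_j$. Thus $\lambda$ is a scenario, the execution has the responses of $H_f(\lambda)$, and each of its precedences holds in $H_f(\lambda)$. By the closure property, its history is legal. Hence the original history is correct.

$2\Rightarrow3$. Take $\delta<\min(1,\varepsilon/m)$.

$3\Rightarrow1$. There are finitely many scenarios of length at most $m$. By Lemma~\ref{lem-necessary}, some rule $f_m$ is right on all of them. Rules map a countable set to a finite set, so a subsequence of $f_1,f_2,\ldots$ converges pointwise. Being right on a given scenario depends on finitely many values of the rule. The limit is therefore right on every scenario.
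\end{proof}

\subsection{Deterministic Types}

Operation $b$ \emph{influences} operation $a$ in state $\sigma$ if $r(a,\sigma b)\ne r(a,\sigma)$. It \emph{overwrites} $a$ in $\sigma$ if
\[
\sigma ab=\sigma b\qquad\text{and}\qquad r(b,\sigma a)=r(b,\sigma).
\]
The two operations may be equal. A \emph{query} is an operation that never changes the state. A type is \emph{observable} if for every two distinct states some query responds differently in them. For example, a type with an operation that returns its state is observable.

\begin{definition}[Overwriting condition]
A deterministic type satisfies the \emph{overwriting condition} if, for every reachable state $\sigma$ and all operations $a$ and $b$, whenever $b$ influences $a$ in $\sigma$, it overwrites $a$ in $\sigma$.
\end{definition}

The condition concerns pairs, but it allows any number of influenced operations to be hidden together.

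\begin{lemma}
\label{lem-hide}
Assume the overwriting condition. Let $\sigma$ be reachable, and let $I$ be a finite multiset of operations that $b$ influences in $\sigma$. Then there is an ordering $\pi$ of $I$ such that applying $\pi b$ in $\sigma$ leads to $\sigma b$ and gives every operation the response it has in $\sigma$.
\end{lemma}

\begin{proof}
We use induction on $|I|$, for all $\sigma$ and $b$. The empty case is trivial. Otherwise, remove one operation $a$ from $I$. Split the others into $I_1$, those that $a$ influences in $\sigma$, and $I_2$, the rest.

By induction, $I_1$ has an ordering $\pi_1$ such that $\pi_1a$ leads from $\sigma$ to $\sigma a$ and gives every operation its response in $\sigma$.

Since $b$ influences $a$, we have $\sigma ab=\sigma b$ and $r(b,\sigma a)=r(b,\sigma)$. Every $c\in I_2$ then satisfies
\[
r(c,\sigma a)=r(c,\sigma)\ne r(c,\sigma b)=r(c,\sigma ab),
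\]
so $b$ influences $c$ in $\sigma a$. By induction, $I_2$ has an ordering $\pi_2$ such that $\pi_2b$ leads from $\sigma a$ to $\sigma ab=\sigma b$ and gives every operation its response in $\sigma a$. For these operations, that is also their response in $\sigma$. Take $\pi=\pi_1a\pi_2$.
\end{proof}

\begin{theorem}
\label{thm-local}
A deterministic type that satisfies the overwriting condition is predictable for every $n$, and hence has $\delta$-reliable \RAW-free implementations for every $\delta>0$. An observable deterministic type that violates the condition has no \RAW-free implementations with vanishing error, even for two processes.
\end{theorem}

\begin{proof}
Assume the condition. For a scenario $\lambda$ of length $m$, we define reachable states $\sigma_0,\ldots,\sigma_m$, starting with the initial state. For $i\ge k_j$, say that operation $j$ is \emph{live at $i$} if $r(a_j,\sigma_l)$ has the same value for all $k_j\le l\le i$. Let
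\[
\sigma_j=
\begin{cases}
\sigma_{j-1}a_j&\text{if operation $j$ is live at $j-1$,}\\
\sigma_{j-1}&\text{otherwise.}
\end{cases}
\]
The rule is $f(\lambda,p,a)=r(a,\sigma_m)$. The state $\sigma_i$ depends only on $\lambda_i$, so operation $j$ returns $r(a_j,\sigma_{k_j})$ in $H_f(\lambda)$.

We linearize this history in blocks. Each operation $i$ that is live at $i-1$ is the last operation of a block numbered $i$. For any other operation $j$, there is a unique $i$ with $k_j<i<j$ such that $j$ is live at $i-1$ but not at $i$. Then $\sigma_i\ne\sigma_{i-1}$, so block $i$ exists and $a_i$ influences $a_j$ in $\sigma_{i-1}$. Put $j$ in block $i$.

Order each block as in Lemma~\ref{lem-hide}, and concatenate the blocks by increasing number. Block $i$ leads from $\sigma_{i-1}$ to $\sigma_i$. Each of its operations gets its response in $\sigma_{i-1}$. This is the response it has in $H_f(\lambda)$, because it is live at $i-1$. Finally, the block of operation $j$ has a number in $(k_j,j]$. So if $j\le k_{j'}$, the block of $j$ comes before the block of $j'$. We have obtained a linearization, and Theorem~\ref{thm-general} gives the implementations.

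Now let the type be observable, and suppose that it has \RAW-free implementations with vanishing error. Let $b$ influence $a$ in a state $\sigma$, reached by a sequence $w$ of operations. If $\sigma ab\ne\sigma b$, let $c$ be a query that distinguishes these states. Otherwise, omit $c$ in what follows. Consider three scenarios:
\begin{enumerate}
\item process $p$ performs $w$, and then process $q$ performs $a$;
\item process $p$ performs $w$, $b$ and $c$;
\item the second scenario, followed by the entry $(q,a,|w|)$.
\end{enumerate}
The first two are sequential, that is, $k_j=j-1$ throughout. By Lemma~\ref{lem-necessary}, one rule is right on all three. The first two force the responses in the third to be $r(a,\sigma)$, $r(b,\sigma)$ and $r(c,\sigma b)$.

In a linearization of the third history, $a$ comes after $w$. It cannot come after $b$, since it would then return $r(a,\sigma b)$. So the order is $wabc$. This gives $r(b,\sigma a)=r(b,\sigma)$. If $c$ is present, it also gives $r(c,\sigma ab)=r(c,\sigma b)$, contradicting the choice of $c$. Hence $b$ overwrites $a$ in $\sigma$.
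\end{proof}

An operation with a constant response is never influenced, and a query is overwritten by every operation. We therefore obtain the following.

\begin{corollary}
If every operation of a deterministic type is a query or has a constant response, then the type has $\delta$-reliable \RAW-free implementations for every $\delta>0$.
\end{corollary}

This covers registers with memory-to-memory move, memory-to-memory swap or multi-register assignment~\cite{H}. It also covers registers with a \textsf{Compare\&Swap} that does not report its outcome, the compare-and-modify instruction of~\cite{BGGMS}.

The negative half of Theorem~\ref{thm-local} applies to some types in which no two operations influence each other. Take two bits $A$ and $B$, initially~0, and a query that returns both. Let $b$ set $B$ and return nothing, and let $a$ set $A$ and return $B$. Influence is never mutual, but initially $b$ influences $a$ without overwriting it.

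\section{Removing the Error}
\label{sec-error}

The log needs a positive probability of failure, and its cost cannot be polylogarithmic in $1/\delta$.

\begin{theorem}
\label{thm-lower}
Consider a \RAW-free algorithm for a log in which each \Append performs at most $k$ writes. Under some adversary that invokes at most four operations, it fails with probability at least $1/(k+4)$. Without a bound on the writes, it still fails with positive probability under some such adversary.
\end{theorem}

\begin{proof}
Processes $p$ and $q$ each append their own name and then scan. A process \emph{decides} the first entry of the sequence it obtains. For $0\le j\le k$, define execution $E_j$ as follows.
\begin{enumerate}
\item Each process performs the reads of its append.
\item Process $q$ performs the first $j$ writes of its append, or all of them if there are fewer.
\item Process $p$ finishes its append and performs the reads of its scan.
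\item Process $q$ finishes its append and performs the reads of its scan.
\item Both scans finish.
\end{enumerate}
Let $E_{k+1}$ be $E_0$ with the roles of $p$ and $q$ exchanged. Together with the two solo executions, this defines $k+4$ adversaries.

Fix the coins, and suppose that all these executions terminate without failure. Then both processes decide the same value $d_j$ in $E_j$. Comparing with the solo executions gives $d_0=p$ and $d_{k+1}=q$.

Let $j<k$, and consider the $(j+1)$-th write of the append of $q$. If it does not exist, or its register is written by the append of $p$, then $p$ cannot distinguish $E_j$ from $E_{j+1}$. Otherwise it commutes with the writes of that append, and $q$ cannot distinguish them. So $d_j=d_{j+1}$. Also, $p$ cannot distinguish $E_k$ from $E_{k+1}$. Thus $d_0=d_{k+1}$, a contradiction.

Hence, for almost every choice of coins, one of the $k+4$ adversaries causes a failure. This proves the first claim. Without a bound, the append of $q$ still has finitely many writes for almost every choice of coins. So one of countably many adversaries causes a failure, which proves the second claim.
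\end{proof}

When approximate agreement is enough, Lemma~\ref{lem-cut} can be used without coins. A \emph{colorless task} consists of finite simplicial complexes $\mathcal I$ and $\mathcal O$, and a monotone map $\Delta$ from simplexes of $\mathcal I$ to subcomplexes of $\mathcal O$. If the inputs of the participants form the simplex $\tau$, the outputs must form a simplex of $\Delta(\tau)$.

We use the following known characterization~\cite{HKR}. The task is wait-free solvable by $n$ processes from registers if and only if there are a subdivision $\mathcal D$ of the $(n-1)$-skeleton of $\mathcal I$ and a simplicial map $\varphi:\mathcal D\to\mathcal O$ that sends the subdivision of each simplex $\tau$ into $\Delta(\tau)$.

\begin{theorem}
\label{thm-colorless}
Every colorless task that is wait-free solvable from registers has a deterministic wait-free solution in which each process performs a sequence of writes followed by a sequence of reads.
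\end{theorem}

\begin{proof}
A process performs the $K$ ticks of one append, with its input as the value, fixed bits, and no initial survey. It then takes a survey. Only case~1 of the definition of $\prec$ arises, so the omitted surveys are not needed.

The process averages the inputs carried by the ticks in $\hat S(M)$. The result is a point of the simplex $\tau$ of participating inputs. By Lemma~\ref{lem-cut}, it is within $O(n/M)$ of the average $u$ over $S(M)$, in the $\ell_1$ norm. The process chooses a vertex $v$ of $\mathcal D$ whose barycentric coordinate at its point is at least $1/n$, and outputs $\varphi(v)$.

The barycentric coordinates of $\mathcal D$ are uniformly continuous. So, for $M$ large enough, every chosen vertex has a positive coordinate at $u$. The chosen vertices then belong to one simplex of the subdivision of $\tau$, and the outputs form a simplex of $\Delta(\tau)$.
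\end{proof}

\section{\RAW-Free $\neq$ Fence-Free}
\label{sec-batched}

The log relies on its writes taking effect in program order. The fence-free operations of~\cite{CP} need no such order. We now show that this difference changes what can be computed.

An algorithm is \emph{batched} if each operation first reads and flips coins, and then issues a set of writes to distinct registers. The adversary executes these writes in any order, interleaved with the steps of other processes. The operation responds once they have all been executed. We keep the reads in program order.

The \emph{shape} of a scenario consists of its operations, each named by its process and its position among the operations of that process, together with their invocations and the precedence relation $i\le k_j$. A rule is \emph{order-blind} if it depends on its scenario only through the shape.

\begin{theorem}
\label{thm-batched}
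For a finitary object, the following are equivalent.
\begin{enumerate}
\item Some order-blind rule is right on every scenario.
\item The object has a deterministic wait-free implementation in which each operation is a sequence of reads followed by one write.
\item It has batched implementations with vanishing error.
\end{enumerate}
The implications $1\Rightarrow2\Rightarrow3$ hold for every object.
\end{theorem}

\begin{proof}
$1\Rightarrow2$. In the wait-free linearizable single-writer snapshot with unbounded registers of~\cite{AADGMS}, a scan only reads, and an update consists of reads followed by one write. An operation scans, and then updates its component. The component lists the invocations of the process and, for each one, the operations seen by its scan.

Order the operations by the linearization of their updates. Every scan sees a prefix of this order, and so we obtain a scenario. The scan reveals the shape of that prefix, which is enough to evaluate the rule. Correctness follows as in Theorem~\ref{thm-general}.

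$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Give operation $j$ of a scenario the \emph{rank} $(k_j,p_j)$, ordered lexicographically. Ranks are distinct. They are determined by the shape, because $k_j$ is the number of operations that precede $j$.

We modify the way in which the adversary of Lemma~\ref{lem-necessary} completes operation $j$. For each register $X$ that $j$ has yet to write, the adversary first executes the outstanding writes to $X$ of all invoked operations of smaller rank, and then the write of $j$.

We claim that after stage $j$, every register $X$ holds the value of the highest-ranked operation among $1,\ldots,j$ that writes $X$, or its initial value if there is none. We argue by induction on $j$. Only registers written by operation $j$ need attention.
\begin{itemize}
\item Suppose that the write of $j$ to $X$ was executed in an earlier stage. Then the operation of that stage writes $X$ and has a higher rank. Stage $j$ leaves $X$ unchanged, as required.
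\item Suppose that the write is executed in stage $j$. We must show that no earlier writer of $X$ outranks $j$. Otherwise, let $i$ be the highest-ranked writer of $X$ among $1,\ldots,j-1$. Its write was executed in stage $i$, since only a higher-ranked writer could have caused it to be executed earlier. As $k_j\le k_i<i$, operation $j$ had been invoked by then. So the write of $j$ was also executed in stage $i$, a contradiction.
\end{itemize}

Given finitely many scenarios, choose the algorithm and fix the coins as in Lemma~\ref{lem-necessary}. By the claim and induction, the memory after stage $j$ depends only on the shape of $\lambda_j$. Likewise, the behavior of operation $i$ depends only on $p_i$, $a_i$ and the shape of $\lambda_{k_i}$. This gives an order-blind rule that is right on the given scenarios. A pointwise limit of order-blind rules is order-blind, so the compactness argument of Theorem~\ref{thm-general} completes the proof.
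\end{proof}

By Corollary~\ref{cor-one}, consensus with vanishing error needs only one \RAW pattern if writes are ordered. If they are not, no fixed number of fences suffices.

\begin{corollary}
There is no constant $h$ such that two-process binary consensus can be solved with vanishing error by algorithms in which each process performs $h$ phases, each consisting of reads and coin flips followed by an unordered set of writes.
\end{corollary}

\begin{proof}
Regard each phase as an operation of a finitary object. The first operation of a process takes its input, the $h$-th returns its decision, and all others return nothing. A complete history is legal if its decisions are all equal to one of its inputs. If the algorithms existed, this object would have batched implementations with vanishing error. By Theorem~\ref{thm-batched}, it would have a deterministic wait-free implementation from registers. That would solve consensus for two processes, which is impossible~\cite{H}.
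\end{proof}

\section{Objects with Multiplicity}
\label{sec-mult}

In an object with multiplicity, extractions that would each return the same item may be set-linearized together, and they remove the item once~\cite{CRR}. Casta\~neda and Pi\~na~\cite{CP} ask about orders other than FIFO and about several enqueuers. As far as computability is concerned, our characterizations reduce such questions to checking a rule. In the \emph{work-stealing deque} below, the owner invokes \Put and \Take, \Take extracts the newest item, and \Steal extracts the oldest. We identify each item with the insertion that created it.

\begin{theorem}
Queues, stacks and priority queues with multiplicity are predictable, for any number of inserting processes. The work-stealing deque with multiplicity has a deterministic wait-free set-linearizable implementation in which each operation is a sequence of reads followed by one write.
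\end{theorem}

\begin{proof}
We define the rule recursively. Let $A_k$ be the set of items inserted by operations $1,\ldots,k$ and not returned by any of them. Extraction $j$ returns the first item of $A_{k_j}$ in the order appropriate to it, or reports emptiness if there is none.

Place insertion $j$ at time $j$, and an empty extraction $j$ at time $k_j+\frac12$. Place all extractions that return an item $x$ in one class, at time $k+\frac12$, where $k$ is the largest $k_j$ among them. Ties are broken arbitrarily. Since $x\in A_k$, every member $j$ of the class has $j>k$. So every operation $j$ is placed in $(k_j,j]$, and precedence is respected.

It also follows that the items present at time $k+\frac12$ form a subset of $A_k$. Empty extractions are therefore correct. An item $x$ is present when its class is reached, so it remains to show that $x$ is first in $A_k$ for every member of the class. For a queue, stack or priority queue, this holds because one member chose $x$ from $A_k$.

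For the deque, if \Steal $j$ found $x$ oldest in $A_{k_j}$, then $x$ is still oldest in $A_k$. If \Take $j$ found $x$ newest in $A_{k_j}$, then no entry between $k_j+1$ and $j$ is a \Put, because the owner is sequential. So $A_k\subseteq A_{k_j}$, and $x$ is newest in $A_k$.

In the deque, the order of the insertions is the program order of the owner. The rule is thus order-blind, and Theorem~\ref{thm-batched} applies.
\end{proof}

\section{Final Discussion}
\label{sec-final}

When an arbitrarily small probability of failure is allowed, the adversary of the Laws of Order accounts for every case in which a finitary object needs \RAW patterns. Processes can agree on the order of their updates by writing alone. What forces an operation to read after it writes is a response that cannot be fixed beforehand. For observable deterministic types, this is decided by inspecting pairs of operations.

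The results have limits. They concern \RAW patterns inside an operation, in the standard model. On machines with store buffers, even a linearizable register needs a fence~\cite{CCDL}. Our analysis also assumes that the coins of a tick are not revealed before the earlier writes of its process take effect. The registers of the log grow with the history, and once a \Scan aborts, later ones may abort too.

Several questions remain. The number of writes per append lies between $\Omega(1/\delta)$ and $O(1/\delta^4)$ for fixed $n$, and we do not know the right exponent. We also do not know a local criterion for types that are not observable. Finally, it would be interesting to characterize the objects that have \RAW-free implementations with ordered writes and no error at all.

\begin{thebibliography}{99}

\bibitem{AADGMS}
Y.~Afek, H.~Attiya, D.~Dolev, E.~Gafni, M.~Merritt, and N.~Shavit.
Atomic snapshots of shared memory.
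\emph{J. ACM}, 40(4):873--890, 1993.

\bibitem{AHa}
J.~Aspnes and M.~Herlihy.
Fast randomized consensus using shared memory.
\emph{J. Algorithms}, 11(3):441--461, 1990.

\bibitem{AHb}
J.~Aspnes and M.~Herlihy.
Wait-free data structures in the asynchronous PRAM model.
In \emph{SPAA}, 1990.

\bibitem{LOO}
H.~Attiya, R.~Guerraoui, D.~Hendler, P.~Kuznetsov, M.~M. Michael, and M.~T. Vechev.
Laws of order: expensive synchronization in concurrent algorithms cannot be eliminated.
In \emph{POPL}, pages 487--498, 2011.

\bibitem{AHW}
H.~Attiya, D.~Hendler, and P.~Woelfel.
Trading fences with RMRs and separating memory models.
In \emph{PODC}, 2015.

\bibitem{BGGMS}
G.~E. Blelloch, P.~B. Gibbons, Y.~Gu, C.~McGuffey, and J.~Shun.
The parallel persistent memory model.
In \emph{SPAA}, 2018. arXiv:1805.05580.

\bibitem{BR}
G.~Bracha and O.~Rachman.
Randomized consensus in expected $O(n^2\log n)$ operations.
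In \emph{WDAG}, 1991.

\bibitem{CCDL}
A.~Casta\~neda, G.~Chockler, B.~Dongol, and O.~Lahav.
What cannot be implemented on weak memory?
In \emph{DISC}, 2024. arXiv:2405.16611.

\bibitem{CP}
A.~Casta\~neda and M.~Pi\~na.
Fully read/write fence-free work-stealing with multiplicity.
In \emph{DISC}, 2021. arXiv:2008.04424.

\bibitem{CRR}
A.~Casta\~neda, S.~Rajsbaum, and M.~Raynal.
Relaxed queues and stacks from read/write operations.
In \emph{OPODIS}, 2020. arXiv:2005.05427.

\bibitem{H}
M.~Herlihy.
Wait-free synchronization.
\emph{ACM Trans. Program. Lang. Syst.}, 13(1):124--149, 1991.

\bibitem{HKR}
M.~Herlihy, D.~Kozlov, and S.~Rajsbaum.
\emph{Distributed Computing Through Combinatorial Topology}.
Morgan Kaufmann, 2013.

\bibitem{HW}
M.~Herlihy and J.~M. Wing.
Linearizability: a correctness condition for concurrent objects.
\emph{ACM Trans. Program. Lang. Syst.}, 12(3):463--492, 1990.

\bibitem{MVS}
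M.~M. Michael, M.~T. Vechev, and V.~A. Saraswat.
Idempotent work stealing.
In \emph{PPoPP}, pages 45--54, 2009.

\bibitem{N}
G.~Neiger.
Set-linearizability.
In \emph{PODC}, page 396, 1994.

\bibitem{P}
G.~L. Peterson.
Myths about the mutual exclusion problem.
\emph{Inf. Process. Lett.}, 12(3):115--116, 1981.

\bibitem{VL}
G.~Varghese and N.~A. Lynch.
A tradeoff between safety and liveness for randomized coordinated attack.
\emph{Inf. Comput.}, 128(1):57--71, 1996.

\end{thebibliography}

\end{document}
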